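# Two Steps of the Random Surfer: A Short Proof for the Game of Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drineas, Nema, Ostrovsky and Zikas introduced a game in which users endorse servers or one another and are paid through Personalized PageRank. Their main theorem concerns at least two users who all know the servers' nonzero trustworthiness vector. It says that the game has exactly one Nash equilibrium, from which PageRank recovers that vector up to scale. We give a short, self-contained proof. Two steps of the random walk express a truthful user's payoff in closed form on every endorsement graph. Two one-line inequalities bound this payoff, and both existence and uniqueness follow from the bound. The proof needs no reduction to bipartite graphs, no calculus and no fixed-point theorem.

## 1 Introduction

A blockchain that selects committees by reputation has to obtain the reputations from somewhere. Its users may know which servers are reliable, but they need a reason to report what they know. Drineas, Nema, Ostrovsky and Zikas [5] provide one through *Trustworthy Reputation (TRep) games*. Each user divides a unit of endorsement among servers and users. Every server that behaves correctly releases a unit of reward, which the users share according to their contributions to its PageRank.

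The main theorem of [5] says that perfectly informed users have a single equilibrium, in which each endorses the servers in proportion to their trustworthiness. The difficulty is that users may endorse each other, so payoffs depend on the inverse of a matrix that the players choose together. This leads to our question:

> Can the equilibrium be read directly from the PageRank equation, without first restricting the graph or computing best responses?

### 1.1 Our Contributions

We show that it can. We prove the main theorem of [5] (Theorem 1 there, formalized as Lemma 2 and Theorem 3) for any number $n\ge2$ of users, any nonzero trustworthiness vector and any restart probability in $(0,1)$. Users may endorse other users or themselves, and individual servers may have trustworthiness zero. The whole proof is in Section 5.

We keep one idea from [5]: truthful play guarantees an equal share of a bounded total reward. Three other ingredients of their proof become unnecessary.

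- **The reduction to bipartite graphs.** In [5], endorsements of users are first discarded as dominated. This is argued only informally, and a full argument would have to track how one user's edges affect everyone's contributions. Our payoff formula holds on every graph.
- **The optimization.** The guarantee is obtained in [5] from a Hessian computation and a constrained minimization. We complete a square.
- **The existence theorem.** In [5], existence is taken from Nash's theorem [11]. That theorem assumes payoffs multilinear in the strategies, whereas here they are ratios, so further justification would be needed. We obtain existence by subtracting the other players' guarantees from the total.

Two supplementary sections treat the remaining games of [5], and the main proof depends on neither. Section 6 covers hierarchical information with at least two informed users and shows that one informed user is not enough. Section 7 shows that, with $m$ servers and a common nonzero belief accurate to $\epsilon$ in each coordinate, truth-telling is an $m\epsilon$-equilibrium. It also proves an exact decoding bound, which contains a term that [5] approximates away.

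### 1.2 Related Work

If users can endorse only servers and rewards are split in proportion to endorsements, the game is the classical lottery Blotto game. Friedman [7] found its proportional equilibrium for two players, and Duffy and Matros [6] extended the result to $n$ players. Alós-Ferrer and Ania [1] showed that proportional allocation is the only pure equilibrium of the corresponding asset market game. Anbarci, Cingiz and Ismail [2] study a sequential version, and Ghosh [8] studies the convergence of best-response dynamics. We claim no novelty for this special case, or for the textbook form (6) of the Cauchy–Schwarz inequality that handles it. These models have no edges between players, so applying them to TRep games would still require the reduction that we avoid. We know of no proof for the full game other than the one in [5].

PageRank is due to Brin and Page [4], and contribution vectors were studied by Andersen et al. [3]. The two properties of Personalized PageRank that we use, linearity and identity (2), are the linearity and decomposition theorems of Jeh and Widom [10]. We rederive both. Strategic linking also appears in the games of Hopcroft and Sheldon [9], where a player seeks a high rank for herself rather than a share in the ranks of others.

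## 2 Preliminaries

Vectors are rows, and $[n]=\{1,\dots,n\}$. For a vector $a$ indexed by a finite set $V$ and for $S\subseteq V$, write $a(S)=\sum_{v\in S}a(v)$. The point mass at $v$ is $e_v$. For nonnegative $a\neq0$, put $\mathsf N(a)=a/\|a\|_1$.

### 2.1 PageRank

Let $T$ be a row-stochastic matrix on $V$. Fix a restart probability $\alpha\in(0,1)$ and set $\beta=1-\alpha$. The *PageRank with restart distribution* $a$ is the solution $\pi_a$ of

$$\pi_a=\alpha a+\beta\,\pi_aT. \tag{1}$$

Since $\beta<1$, the matrix $I-\beta T$ has inverse $\sum_{t\ge0}\beta^tT^t$. The solution is therefore unique and equals $\alpha\sum_{t\ge0}\beta^t aT^t$. It is a probability distribution and depends linearly on $a$. Splitting off the term $t=0$ gives

$$\pi_a=\alpha a+\beta\,\pi_{aT}. \tag{2}$$

### 2.2 Personalized PageRank and Contribution

The *Personalized PageRank* of a vertex $v$ is $\pi_{e_v}$. Its entry $\pi_{e_v}(w)$ is the *contribution* of $v$ to $w$.

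## 3 Technical Overview

Call a user *truthful* if she endorses only servers, in proportion to their trustworthiness. A walk that starts at such a user moves to a server and from there to a uniformly random user. The uniform distribution on users is also the restart distribution of the global PageRank. Hence the other players affect her payoff only through the global ranks of the servers, however they link to one another.

These ranks are described by their total and their proportions. Her payoff is smallest when the total is as large as possible, which happens when nobody endorses a user, and when the proportions are the true ones. Even then she receives a $1/n$ share of the available reward. Since all $n$ users can secure this share, both conditions must hold whenever one user switches from an equilibrium to truthful play. This determines the equilibrium.

## 4 Trustworthy Reputation Games

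We recall the model of [5].

**Definition 1 (TRep game).** There are $n\ge2$ users $\mathcal V=\{v_1,\dots,v_n\}$ and $m\ge2$ servers $\hat{\mathcal V}=\{\hat v_1,\dots,\hat v_m\}$. Nature's state is a nonzero vector $\mathsf R\in[0,1]^m$, where $\mathsf R_j$ is the probability that server $j$ behaves correctly. A *strategy* of user $i$ is a probability distribution $s^{(i)}$ on $V=\mathcal V\sqcup\hat{\mathcal V}$, which gives the weights of her outgoing edges.

Let $\mu$ be the uniform distribution on $\mathcal V$. A profile $s=(s^{(1)},\dots,s^{(n)})$ determines the matrix $T$ whose row at $v_i$ is $s^{(i)}$ and whose row at every server is $\mu$.

The condition $\mathsf R\ne0$ is implicit in [5], where $\mathsf N(\mathsf R)$ is used throughout. We put $r=\mathsf N(\mathsf R)$ and view it as a strategy supported on the servers. This is the truthful strategy.

### 4.1 Utilities and Decoding Using PageRank

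**Evaluating servers.** Write $\pi=\pi_\mu$ and $\sigma=\pi(\hat{\mathcal V})$. When $\sigma>0$, the decoder $\mathcal D_{\rm PR}$ outputs the *reputation scores* $\rho_j=\pi(\hat v_j)/\sigma$. In coordinates, (1) reads

$$\pi(\hat v_j)=\beta\sum_{\ell=1}^n\pi(v_\ell)\,s^{(\ell)}(\hat v_j),
\qquad
\pi(v_i)=\frac{\alpha+\beta\sigma}{n}+\beta\sum_{\ell=1}^n\pi(v_\ell)\,s^{(\ell)}(v_i). \tag{3}$$

In particular, every user has positive rank.

**Paying users.** Write $\pi_i=\pi_{e_{v_i}}$. By linearity, $\sum_i\pi_i=n\pi$. Let $J=\{j:\pi(\hat v_j)>0\}$. User $i$'s share of server $j\in J$ is

$$\omega_{ij}=\frac{\pi_i(\hat v_j)}{\sum_\ell\pi_\ell(\hat v_j)}.$$

A server outside $J$ has no endorsers and pays nothing, so $\omega_{ij}=0$ there. The expected utility of user $i$ is $u_i(s)=\sum_j\mathsf R_j\,\omega_{ij}$. With $L=\|\mathsf R\|_1/n$, this becomes

$$\frac{u_i(s)}{L}=\sum_{j\in J}r_j\,\frac{\pi_i(\hat v_j)}{\pi(\hat v_j)}. \tag{4}$$

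A profile is a *Nash equilibrium* (NE) if no user $i$ can increase $u_i$ by changing $s^{(i)}$. It is an *$\eta$-NE* if no user can gain more than $\eta$ in this way. The game is *$(\mathcal E_{\rm NE},\mathsf N)$-decodable* using $\mathcal D_{\rm PR}$ if $\mathcal D_{\rm PR}(s)=\mathsf N(\mathsf R)$ at every NE $s$.

*Remark.* The text of [5] admits two other conventions for computing contributions. Appendix A shows that the main theorem holds under both.

## 5 Perfect Information About Nature

Let $\mathcal G_{\rm perfect}$ be the game above when every user knows $\mathsf R$.

**Observation 1.** At every profile $\sum_iu_i(s)\le nL$, because the shares of each server sum to at most one.

**Lemma 1.** *Let $s$ be any profile with $s^{(i)}=r$. Then $u_i(s)\ge L$. If equality holds, then $\sum_{\ell\ne i}(s^{(\ell)}-r)=0$.*

*Proof.* We have $e_{v_i}T=r$ and $rT=\mu$. Applying (2) twice gives

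$$\pi_i=\alpha e_{v_i}+\alpha\beta\,r+\beta^2\pi .$$

Since $n\pi\ge\pi_i$, the set $J$ contains the support of $r$. Substituting into (4) and writing $\pi(\hat v_j)=\sigma\rho_j$, we get

$$\frac{u_i(s)}{L}=\beta^2+\frac{\alpha\beta}{\sigma}\sum_{j\in J}\frac{r_j^2}{\rho_j}. \tag{5}$$

Both $r$ and $\rho$ sum to one over $J$, so

$$\sum_{j\in J}\frac{r_j^2}{\rho_j}=1+\sum_{j\in J}\frac{(r_j-\rho_j)^2}{\rho_j}\ \ge\ 1. \tag{6}$$

Summing (3) over the servers gives

$$\sigma=\beta\sum_\ell\pi(v_\ell)\,s^{(\ell)}(\hat{\mathcal V})\ \le\ \beta(1-\sigma). \tag{7}$$

Equivalently, $\alpha\beta/\sigma\ge\alpha(1+\beta)=1-\beta^2$. Hence the right side of (5) is at least $1$.

If it equals $1$, then (6) and (7) are both tight. Tightness of (6) means that $\rho=r$. Tightness of (7) means that nobody endorses a user, since all users have positive rank. By (3), all users then have the same rank, and so $\rho$ is the average of their strategies. Thus $\sum_\ell s^{(\ell)}=nr$, and the claim follows from $s^{(i)}=r$. ∎

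**Lemma 2.** *The profile $s^*=(r,\dots,r)$ is the unique NE of $\mathcal G_{\rm perfect}$.*

*Proof.* By Lemma 1, everyone receives at least $L$ at $s^*$. If one user deviates, each of the others still receives at least $L$. By Observation 1, this leaves her at most $L$. So $s^*$ is an NE.

Now let $s$ be any NE. Each user $i$ could switch to $r$, so

$$u_i(s)\ \ge\ u_i(r,s^{(-i)})\ \ge\ L,$$

where $s^{(-i)}$ denotes the other users' strategies. By Observation 1, all these inequalities are equalities. Put $d_\ell=s^{(\ell)}-r$ and $D=\sum_\ell d_\ell$. The equality case of Lemma 1, applied to $(r,s^{(-i)})$, says that $d_i=D$. Summing over $i$ gives $D=nD$. As $n\ge2$, we get $D=0$, and hence every $d_i=0$. ∎

**Theorem 1 (main theorem of [5]).** *For $n\ge2$, $\mathsf R\neq0$ and $\alpha\in(0,1)$, the game $\mathcal G_{\rm perfect}$ has a unique NE, in which every user plays $\mathsf N(\mathsf R)$. The game is $(\mathcal E_{\rm NE},\mathsf N)$-decodable using $\mathcal D_{\rm PR}$. In particular, the equilibrium scores satisfy $\rho_i/\rho_j=\mathsf R_i/\mathsf R_j$ whenever $\mathsf R_j>0$.*

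*Proof.* By Lemma 2, the unique NE is $s^*$. There (3) gives $\pi(\hat v_j)=\beta\,\pi(\mathcal V)\,r_j$, so $\rho=r$. ∎

## 6 Hierarchical Information

In the game $\mathcal G_{\rm hierarchy}$ of [5], users $1,\dots,k$ are *informed* and may play any strategy. The others are *fresh* and may endorse only users. The argument above extends to this game once the informed users are given suitable weights.

**Theorem 2.** *If $k\ge2$, then $\mathcal G_{\rm hierarchy}$ has an NE, and in every NE all informed users play $r$. The game is therefore $(\mathcal E_{\rm NE},\mathsf N)$-decodable using $\mathcal D_{\rm PR}$.*

*Proof.* Let $c_\ell$, $\bar c$ and $x_\ell$ be the restrictions of $\pi_\ell$, $\pi$ and $s^{(\ell)}$ to the servers. Applying (2) at $v_\ell$ and then at each server gives

$$c_\ell=\alpha\beta\,x_\ell+\beta^2\|x_\ell\|_1\,\bar c+\beta\sum_{h=1}^n s^{(\ell)}(v_h)\,c_h. \tag{8}$$

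Put $t=\alpha\beta+\beta^2\sigma$. By (8), $\|c_\ell\|_1$ is a convex combination of $t$, with weight $\|x_\ell\|_1$, and the numbers $\beta\|c_h\|_1$. The largest $\|c_\ell\|_1$ cannot exceed $t$, since it would then exceed every term of its own combination. So $\|c_\ell\|_1\le t$ for all $\ell$, with equality exactly when $\|x_\ell\|_1=1$.

Fix the strategies of the fresh users. They have $x_\ell=0$, so solving their equations (8) by a geometric series writes each fresh $c_\ell$ as a nonnegative combination of $c_1,\dots,c_k$. The coefficients depend only on the fixed strategies. Hence there are weights $w_\ell\ge1$, independent of the informed strategies, such that $n\bar c=\sum_{\ell\le k}w_\ell c_\ell$. Put $W=\sum_{\ell\le k}w_\ell$. Then $n\sigma\le Wt$, and (4) gives

$$\sum_{\ell\le k}w_\ell u_\ell\le nL. \tag{9}$$

If an informed user $i$ plays $r$, then (5) and (6) give

$$\frac{u_i}{L}\ \ge\ \frac t\sigma\ \ge\ \frac nW. \tag{10}$$

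Equality throughout forces $\bar c=\sigma r$ and $\|x_\ell\|_1=1$ for all $\ell\le k$. In that case (8) gives $\alpha\beta\sum_{\ell\le k}w_\ell x_\ell=(n-\beta^2W)\bar c$. So $\sum_{\ell\le k}w_\ell s^{(\ell)}$ is a multiple of $r$, and by comparing total mass it equals $Wr$.

Now repeat the proof of Lemma 2 for the informed users, using (9), (10) and $d_\ell=w_\ell(s^{(\ell)}-r)$. Its last equation becomes $D=kD$. Since $k\ge2$, the informed users are all best responding if and only if they all play $r$. When they do, (3) gives $\rho=r$.

For existence, let the informed users play $r$ and let every fresh user endorse only $v_1$. Suppose a fresh user $\ell$ deviates. By (8) we still have $c_1=\dots=c_k$, and $c_h=\beta c_1$ for every other fresh user $h$. Thus $c_\ell=\theta c_1$ for some $\theta\ge0$. Moreover $\theta\le\beta$, because $\|c_\ell\|_1\le\beta t=\beta\|c_1\|_1$. Her payoff is

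$$nL\cdot\frac{\theta}{k+(n-k-1)\beta+\theta}.$$

This is largest at $\theta=\beta$, which she attains by not deviating. ∎

The condition $k\ge2$ is not stated in [5], but it is needed. Suppose that $k=1$ and that every fresh user endorses only $v_1$. User 1 then receives the share $1/(1+(n-1)\beta)$ of every server she endorses, whatever weights she uses. Any distribution on the servers with full support is a best response, and the last paragraph of the proof shows that the resulting profile is an NE. These equilibria do not depend on $\mathsf R$.

## 7 Consistent Noisy Information About Nature

In $\mathcal G_{\rm noisy}$, payoffs are still determined by $\mathsf R$, but the users share a random nonzero estimate $\mathsf R'\in[0,1]^m$. In the *truth-telling* profile $s_{\rm tt}$, everyone plays $\mathsf N(\mathsf R')$.

**Lemma 3.** *For every value of $\mathsf R'$, the profile $s_{\rm tt}$ is a $\|\mathsf R-\mathsf R'\|_1$-NE.*

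*Proof.* Suppose a deviation changes a user's share of server $j$ by $g_j\in[-1,1]$. Shares do not depend on nature's state, so Lemma 2 applied to $\mathsf R'$ gives $\sum_j\mathsf R'_jg_j\le0$. Her true gain is therefore $\sum_j\mathsf R_jg_j\le\sum_j(\mathsf R_j-\mathsf R'_j)g_j\le\|\mathsf R-\mathsf R'\|_1$. ∎

**Theorem 3.** *Suppose that $\Pr[\,|\mathsf R'_j-\mathsf R_j|>\epsilon\,]\le p$ for every $j$, and that $\Pr[\,|\|\mathsf R'\|_1-\|\mathsf R\|_1|\ge\delta\,]\le q$. With probability at least $1-mp$, the profile $s_{\rm tt}$ is an $m\epsilon$-NE. Its decoding is $\rho=\mathsf N(\mathsf R')$, and with probability at least $1-mp-q$,*

$$|\rho_j-r_j|\le\frac{\epsilon+\rho_j\delta}{\|\mathsf R\|_1}\qquad\text{for all }j.$$

*Proof.* The first claim follows from Lemma 3 and a union bound. Theorem 1 applied to $\mathsf R'$ gives $\rho=\mathsf N(\mathsf R')$. Consequently,

$$\|\mathsf R\|_1(\rho_j-r_j)=(\mathsf R'_j-\mathsf R_j)+\rho_j\big(\|\mathsf R\|_1-\|\mathsf R'\|_1\big),$$

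and a second union bound finishes the proof. ∎

For $\epsilon=O(1/n)$, the equilibrium error is $O(m/n)$, compared with $O(m^2/n)$ in [5]. Our decoding statement differs from theirs in two respects.

First, [5] omits the term $\rho_j\delta$ by approximating $\|\mathsf R'\|_1$ with $\|\mathsf R\|_1$. An exact bound cannot omit it. Take $\mathsf R=(0.8,0.1,0.1)$ and $\mathsf R'=\mathsf R\pm(0.1,-0.1,-0.1)$ with a random sign. Then $\epsilon/\|\mathsf R\|_1=0.1$, while $|\rho_1-r_1|$ is $1/5$ or $9/55$.

Second, we do not claim that the error in $\rho_i/\rho_j$ shrinks as $m$ grows, as the informal statement in [5] does. This ratio equals $\mathsf R'_i/\mathsf R'_j$, which adding servers does not change.

## 8 Conclusion and Future Work

The perfect-information theorem follows from formula (5) for the payoff of a truthful user. That user earns more than an equal share whenever another user is endorsed or the decoded scores are wrong. It would be interesting to find a comparable guarantee when users hold different estimates of $\mathsf R$, so that they have no common truthful strategy.

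## A Other Conventions for Contribution

Definition 1 follows the rule of [5] that a server passes the walk to a uniformly random user. Two passages of [5] suggest slightly different ways of computing contributions. Neither changes the decoder or Observation 1, so Theorem 1 holds for each as soon as Lemma 1 does.

**The walk stops at a server.** When only servers are endorsed, [5] works with the shares $s^{(i)}(\hat v_j)/\sum_\ell s^{(\ell)}(\hat v_j)$. These are the shares obtained by replacing the server rows of $T$ with zeros.

Compute $\pi_i$, $\pi$, $\sigma$ and $\rho$ from the series in Section 2.1 for this modified matrix. A truthful user now has $\pi_i=\alpha e_{v_i}+\alpha\beta r$, so (5) holds without the term $\beta^2$. Let $p_t$ be the probability that the walk from $\mu$ is at a server at time $t$. It visits a server at most once, so $\sum_tp_t\le1$ and

$$\sigma=\alpha\sum_{t\ge1}\beta^tp_t\le\alpha\beta .$$

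Equality requires $p_1=1$. In that case nobody endorses a user, and $\rho$ is the average of the strategies. With this inequality in place of (7), Lemma 1 follows as before.

**The walk already includes uniform restarts.** The text of [5] also speaks of contributions on the chain $T'=\beta T+\alpha\mathbf 1^{\top}\mu$. Personalized PageRank on that chain satisfies

$$\pi'_i=\alpha e_{v_i}+\alpha\beta\mu+\beta^2\pi'_iT .$$

Let tildes denote the quantities of Section 4 for the restart probability $1-\beta^2=\alpha(1+\beta)$. By (1) and linearity, $\pi'_i=(\tilde\pi_i+\beta\tilde\pi)/(1+\beta)$, and these vectors average to $\tilde\pi$. A truthful user therefore receives $(\tilde u_i+\beta L)/(1+\beta)$. Lemma 1 for $\tilde u_i$ gives both the bound and its equality case.
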